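# Prices or Quantities: The Optimal Convergence Exponent of Smooth Network Utility Maximization under Data Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how fast any algorithm can solve a network utility maximization problem when the agents talk to a central system over noiseless finite-rate uplinks and the system answers over one broadcast link. The utilities are private, smooth and strongly concave, with Lipschitz Hessians, and the linear equality constraints are known at design time. The optimal error decay exponent is found for every constraint matrix and all link rates. The cost of the broadcast is given by the *hybrid rank* $h$ of the constraints, which can be arbitrarily smaller than both the number of prices and the number of free quantities. Accuracy $\varepsilon$ takes $h\log(1/\varepsilon)+O(1)$ broadcast bits, even if the system knows all the utilities. The optimum is attained by steering one part of the network with prices and the rest with quantities. This architecture is also forced: under random linear perturbations of the utilities, every broadcast of nearly optimal length reveals a specific set of prices and quantities. For linear inequality constraints, a single scheme attains the exponent of the active constraints at every instance, and no scheme does better on a set of perturbations of positive measure.

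## I. INTRODUCTION

A network utility maximization (NUM) problem [3] can be decomposed in many ways [4]. In dual and primal-dual decompositions, a central *system* announces a price for each constraint. In primal decompositions, it announces quantities. When communication is digital, the choice of architecture affects how much accuracy each transmitted bit buys.

Nekouei, Nair and Alpcan [1] asked how the data rate limits the speed of convergence. For the quantized primal-dual iteration with $M$ agents and $N$ constraints, they bounded the error decay exponent below by a linear function of the aggregate rate, with slope $-2/(M+N)$. Their bound covers all quantizers, but only one iteration, which broadcasts $N$ prices. It leaves open what the links permit when the architecture is also free, and whether prices are the right thing to broadcast. This paper answers both questions for smooth, strongly concave utilities.

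### Literature Survey

The bound of [1] uses the entropy power method of data-rate-limited control [5], and was extended to non-quadratic utilities in [2]. Magnússon *et al.* [6] studied the bit complexity of dual decomposition. Lin *et al.* [7] found matching bounds within a class of quantized gradient methods. The works [8], [9] allow arbitrary protocols, and bound the total communication for classes of convex problems up to constant or logarithmic factors.

The closest work is that of Cummings *et al.* [10], who defined *coordination complexity* as the number of bits that a fully informed coordinator must broadcast. For separable convex programs, which need not be smooth, they showed that $N$ regularized prices of logarithmic length suffice. They also proved an $\Omega(N)$ lower bound on matching instances. The cost for a given constraint matrix was not determined. In economics, prices are known to be informationally minimal for *verifying* an allocation in various settings [11], [12]. Those results count the messages of all parties together.

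For quadratic utilities of known curvature, the broadcast problem is a real-valued analogue of linear computation broadcast [13]. That problem contains index coding. Its capacity is known for up to three users and in generic symmetric regimes [14].

Several of our tools are borrowed. For scalar agents, the hybrid rank and the associated *principal partition* are classical in circuit theory, where they give the least number of mixed voltage and current unknowns [15]–[17]. Decompositions mixing prices and quantities appear in [18]. Our converse uses an entropy form [19] of the regularized Brascamp–Lieb inequality of Maldague [20], proved by the induction of [21]. Differential quantization of gradients and Hessians appears in [7], [22].

### Contributions

Under the assumptions of Section II, we prove the following for agents with any number of variables.

1. The optimal exponent over all schemes is given by an explicit formula in the link rates (Theorem 1). For scalar agents that are all coupled, it equals $-2R_{\mathcal Q}/(M+h)$ at aggregate rate $R_{\mathcal Q}$, where $h\le\min(N,M-N)$.
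2. The coordination complexity of each constraint matrix is $h\log(1/\varepsilon)+O(1)$, with a strong converse (Theorem 2). For scalar agents, prices are optimal exactly when the matrix has two disjoint column bases (Corollary 1).
3. Every nearly shortest broadcast, however it is encoded, reveals prices on one canonical subspace and quantities on another (Theorem 3).
4. For polyhedral constraints, one scheme has the optimal exponent at almost every instance of the random model (Theorem 4).

Section II sets up the model, Section III presents the results, Section IV gives examples and Section V concludes. The proofs of the theorems are in the appendices.

## II. SYSTEM MODEL

Agent $i\in\{1,\dots,M\}$ controls $x^i\in E_i=\mathbb R^{d_i}$. Put $E=\bigoplus_iE_i$ and $n=\sum_i d_i$. The problem is

$$\text{maximize } U(x)=\sum_{i=1}^M U_i(x^i)\qquad\text{subject to } Ax=b, \tag{1}$$

where $A=[A_1,\dots,A_M]$ has $N$ independent rows. Let $L=\ker A$ and fix a feasible point $\bar x$. The solution $x^*$ and the marginal utilities $p^*=\nabla U(x^*)=A^\top\lambda^*$ are characterized by

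$$x^*\in\bar x+L,\qquad p^*\in L^\perp .$$

Only agent $i$ knows $U_i$. All utilities belong to the class $\mathcal U$ defined by the following conditions, with known constants $0<\alpha\le\beta$, $K\ge0$ and $G>0$:

- $U_i$ is twice differentiable and $\alpha I\preceq-\nabla^2U_i\preceq\beta I$.
- $\nabla^2U_i$ is $K$-Lipschitz.
- $\|\nabla U_i(0)\|\le G$.

The solutions are then uniformly bounded over $\mathcal U$.

Our lower bounds need much less uncertainty. In a *tilt model*,

$$U_i(x^i)=U_i^0(x^i)+\langle c^i,x^i\rangle ,$$

where the $U_i^0$ are fixed and public, and $c$ is uniform on an axis-parallel cube for which the utilities stay in $\mathcal U$. An example is the quadratic utilities of [1], with known curvatures and random linear coefficients.

Logarithms are to base 2, and $P_V$ is the orthogonal projection onto $V$. The letter $C$ and the $O(\cdot)$ notation denote constants that may depend on the constraints, the class, the cube and the rates. They never depend on the accuracy, the time or the utilities.

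### A. The Structure of the Communication Scheme

In time slot $k$, agent $i$ sends the system a symbol from a finite alphabet $\mathcal A_{i,k}$, and the system broadcasts a symbol from $\mathcal A_{0,k}$. The alphabets are fixed in advance. Each symbol is an arbitrary measurable function of what its sender knows. Agent $i$ also outputs a decision $x_k^i$, computed from $U_i$ and the earlier broadcasts. The encoders and decoders may be designed using $A$ and $b$.

Such a collection of maps is called a *scheme* $\mathcal Q$. Its rates are

$$R_j=\limsup_{k\to\infty}\frac1k\sum_{t<k}\log|\mathcal A_{j,t}|,\qquad R_{\mathcal Q}=\sum_{j=0}^MR_j .$$

*Definition 1:* Let $e_k=x_k-x^*$. Following [1], the *error decay exponent* (EDE) of a scheme in a tilt model is $\liminf_k\frac1k\log\mathsf E\|e_k\|^2$.

### B. Hybrid Signals

A *block subspace* is a subspace $V=\bigoplus_iV_i$ with $V_i\subseteq E_i$. Suppose that agent $i$ is told prices along $V_i$ and quantities along $V_i^\perp$. The signal corresponding to a decision $x$ is

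$$\sigma(x)=P_V\nabla U(x)+P_{V^\perp}x. \tag{2}$$

Block $i$ of $\sigma$ involves only $U_i$ and $x^i$. By Lemma 1 below, agent $i$ can recover $x^{i*}$ from block $i$ of $s^*=\sigma(x^*)$. Whatever the utilities are, $s^*$ lies in the affine space

$$S=P_{V^\perp}\bar x+\big(P_VL^\perp\oplus P_{V^\perp}L\big).$$

*Definition 2:* Let $h(V)=\dim P_VL^\perp+\dim P_{V^\perp}L$ be the dimension of $S$. The *hybrid rank* is $h=\min_Vh(V)$, taken over all block subspaces. The *coupling rank* of agent $i$ is

$$\kappa_i=d_i-\dim(L\cap E_i)-\dim(L^\perp\cap E_i).$$

The choice $V=E$ is dual decomposition and has $h(V)=N$. The choice $V=0$ is primal decomposition and has $h(V)=n-N$. If $h=0$, then $L$ is a block subspace and no communication is needed. We therefore assume $h\ge1$ until Section III-B.

Since $\dim P_VL^\perp=\dim AV$, and since $h(V)$ is unchanged when $(L,V)$ is replaced by $(L^\perp,V^\perp)$,

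$$\begin{aligned}h(V)&=\dim L+\dim V-2\dim(L\cap V)\\&=\dim L^\perp+\dim V^\perp-2\dim(L^\perp\cap V^\perp).\end{aligned} \tag{3}$$

It follows that $h(V+V')+h(V\cap V')\le h(V)+h(V')$. The minimizers are thus closed under sums and intersections. We write $V_-$ for the smallest and $V_+$ for the largest.

## III. CONVERGENCE ANALYSIS

For given link rates, define

$$\gamma=\min\Big\{\frac{R_0}{h},\ \min_{i:\kappa_i>0}\frac{R_i}{\kappa_i}\Big\}. \tag{4}$$

**Theorem 1.** Consider problem (1) with utilities in $\mathcal U$ and rates $R_0,\dots,R_M$.

(a) In every tilt model, every scheme with these rates has EDE at least $-2\gamma$. Moreover, $\liminf_k\frac1k\log\|e_k\|\ge-\gamma$ for almost every $c$.

(b) There is a scheme in which link $j$ carries $\lfloor(k+1)R_j\rfloor-\lfloor kR_j\rfloor$ bits in slot $k$, and

$$\|e_k\|\le 2^{-\gamma k+C\sqrt k}$$

for all $k\ge1$ and all utilities in $\mathcal U$.

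Hence the optimal EDE is $-2\gamma$. If the aggregate rate can be divided freely among the links, it is

$$-\frac{2R_{\mathcal Q}}{h+\sum_i\kappa_i}. \tag{5}$$

*Proof:* See Appendix IV. ∎

There is no trade-off between the links, since one scheme meets all $M+1$ lower bounds at once. The curvature does not enter the exponent. Part (a) holds when only the linear terms are private, while part (b) holds when the whole utility is private. Learning the shape of the utilities therefore costs nothing in the exponent.

**Corollary 1.** Let $d_i=1$ for all $i$. Then

$$h=\max|I\cup J|-N,$$

where $I$ and $J$ range over the index sets of column bases of $A$. In particular, $h=N$ if and only if $A$ has two disjoint bases, and $h=M-N$ if and only if two bases cover all the columns.

*Proof:* A block subspace is now a set $D$ of columns. If $r(D)$ is its rank, (3) gives $h(V)=2r(D)+M-|D|-N$. By the matroid union theorem [23], the minimum of $2r(D)+M-|D|$ is the largest size of a union of two independent sets. ∎

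For scalar agents, $\kappa_i=1$ unless column $i$ is zero or belongs to every basis. Barring these cases, (5) equals $-2R_{\mathcal Q}/(M+h)$.

This can be compared with [1]. For quadratic utilities with second derivatives $a_i$, and a step size $\mu$ with $1+\mu a_i>0$, the EDE of the quantized primal-dual iteration is bounded there from below by

$$\frac{2}{M+N}\Big(\sum_i\log(1+\mu a_i)-R_{\mathcal Q}\Big).$$

When $h<N$ and the rate is high enough, (5) lies below this bound. The error in [1] includes the multipliers, but this does not affect the comparison: when all $\kappa_i=d_i$, our system also learns $\lambda^*$ at the optimal speed.

The next theorem isolates the broadcast. A *$B$-bit coordination code* consists of a message $W$ with at most $2^B$ values, computed from all the utilities, and decisions $\hat x^i$ computed from $(U_i,W)$.

**Theorem 2.** Let $0<\varepsilon\le1$.

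(a) In every tilt model, every $B$-bit coordination code satisfies

$$\Pr\{\|\hat x-x^*\|\le\varepsilon\}\le C\,2^B\varepsilon^{h}.$$

(b) Some code with $B\le h\log(1/\varepsilon)+C$ achieves $\|\hat x-x^*\|\le\varepsilon$ for all utilities in $\mathcal U$.

*Proof:* See Appendix II. ∎

A general code may be discontinuous, and may use the agents' own data as side information. Theorem 2 shows that this saves at most a bounded number of bits over rounding a hybrid signal.

We next show that the content of an optimal broadcast is forced as well. For a vector $Z$, let $[Z]=\lfloor Z/\varepsilon\rfloor$ be its componentwise quantization. Let $H$ denote Shannon entropy, and put

$$\xi^*=\big(P_{V_-}p^*,\ P_{V_+^\perp}x^*\big).$$

**Theorem 3.** Let $0<\varepsilon\le1$. In a tilt model, suppose that a $B$-bit coordination code achieves $\|\hat x-x^*\|\le\varepsilon$ for every $c$ in the cube. Then

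$$H\big([\xi^*]\,\big|\,W\big)\le 2nM\big(B-h\log(1/\varepsilon)\big)+C .$$

*Proof:* See Appendix III. ∎

Suppose that $B$ is within a constant of the optimum. A listener who hears only the broadcast then knows the prices along $V_-$ and the quantities along $V_+^\perp$ to precision $\varepsilon$, up to a bounded entropy. If the minimizer in Definition 2 is unique, every such code reveals the entire hybrid signal $s^*$.

*Remark 1:* The saving over prices requires $b$ to be known at design time. Suppose instead that $b$ ranges over a ball and is disclosed only to the system. For $U(x)=-\alpha\|x\|^2/2$, the solution $A^\top(AA^\top)^{-1}b$ ranges over an $N$-dimensional set and must be decoded from the broadcast alone. Then $N\log(1/\varepsilon)-O(1)$ bits are necessary, and prices are optimal.

### A. An Optimal Quantization Scheme

We describe the scheme of Theorem 1(b) when $\kappa_i=d_i$ for all $i$. Appendix IV reduces the general case to this one.

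Fix $V$ with $h(V)=h$, and let $\delta_t=2^{-t^2}$. Time is divided into epochs $t=t_0,t_0+1,\dots$. At the start of epoch $t$, everyone knows a signal $s_t\in S$. Agent $i$ and the system also share two points $z_{t-1}^i$, $z_t^i$ and a concave quadratic model of $U_i$, with gradient

$$g_t^i(x)=\hat g_t^i-\Gamma_t^i(x-z_{t-1}^i),\qquad \alpha I\preceq\Gamma_t^i\preceq\beta I .$$

Let $\sigma_t$ be the map (2) with $g_t$ in place of $\nabla U$. During the epoch, agent $i$ outputs $z_t^i$, and the first two steps below run in parallel.

1. *Broadcast.* The system finds the maximizer $y_t$ of the model on $\bar x+L$. It rounds $\sigma_t(y_t)\in S$ to a point $s_{t+1}\in S$ within distance $\delta_{t+1}$, and encodes $s_{t+1}$ relative to $s_t$.
2. *Uplink.* Agent $i$ rounds $\nabla U_i(z_t^i)$ to $\hat g_{t+1}^i$ within $\delta_{t+2}/\sqrt M$. It rounds $-\nabla^2U_i(z_t^i)$ to $\Gamma_{t+1}^i$ within $2^{-5(t+1)}$. Both are encoded relative to the predictions of the current model.
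3. *Update.* Agent $i$ and the system each compute block $i$ of $z_{t+1}=\sigma_t^{-1}(s_{t+1})$.

Because the agents respond according to the shared model, the system knows their new decisions without being told. The Hessians need only a bounded number of bits per epoch, while the epochs grow longer.

### B. Inequality Constraints

Now replace $Ax=b$ by $x\in\mathcal P$, where $\mathcal P$ is a nonempty polyhedron known at design time. For a nonempty face $F$, let $\gamma(F)$ be the value of (4) for the problem constrained to the affine hull of $F$. Put $\gamma(F)=\infty$ if that problem has hybrid rank zero. Let $F^*$ be the smallest face containing $x^*$.

**Theorem 4.** Let all the rates be positive. There is a scheme with these rates such that, for all utilities in $\mathcal U$,

$$\limsup_{k\to\infty}\frac1k\log\|e_k\|\le-\gamma(F^*).$$

Conversely, in every tilt model, every scheme with these rates satisfies $\liminf_k\frac1k\log\|e_k\|\ge-\gamma(F^*)$ for almost every $c$.

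*Proof:* See Appendix V. ∎

The scheme does not know the active constraints in advance, and strict complementarity is not assumed. Unlike Theorem 1(b), the guarantee is not claimed to be uniform over $\mathcal U$.

## IV. EXAMPLES

*A linear network.* Consider saturated links $0,\dots,m$, with $m\ge3$. One long flow uses all the links. Each of links $1,\dots,m$ carries one short flow, and link $0$ carries $m$ short flows. Thus $M=2m+1$ and $N=m+1$. Dual decomposition broadcasts $m+1$ numbers, and primal decomposition broadcasts $m$.

For a set $D$ of flows, $h(V)=m-|D|+2r(D)$. This is minimized only by the set of short flows on link $0$, and $h=2$. The optimal signal consists of the price of link $0$ and the rate of the long flow. By Theorem 3, every code of optimal length, up to a constant, reveals these two numbers. If $m=50$ and the broadcast is the bottleneck, the optimal EDE is $-R_0$. The same scheme run with prices alone guarantees $-2R_0/51$.

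*Five agents and three constraints.* These are the dimensions simulated in [1]. If every three columns are independent, Corollary 1 gives $h=2$. Quantities are optimal and prices are not. The optimal EDE is $-2R_{\mathcal Q}/7$.

*A triangle of vector agents.* Three agents have two variables each, and each pair of agents must agree on one variable. Here $n=6$ and $L\cong\mathbb R^3$. The projection of $L$ to each agent annihilates a different coordinate axis. Hence $\dim V\ge2\dim(L\cap V)$ for every block subspace, and (3) gives $h=3$. Every split of the agents into two groups is crossed by only two constraints. A cut-set argument would thus give $2$, and the converse has to use all three agents jointly.

## V. CONCLUSION

We determined the optimal convergence exponent for NUM problems with smooth, strongly concave utilities and known linear constraints, over all schemes with noiseless uplinks and a common broadcast. Each bit of accuracy costs $\kappa_i$ bits from agent $i$ and $h$ bits from the system. The optimal architecture mixes prices and quantities, and its canonical part is present in every optimal coordination code. The results concern high accuracy on a fixed network, and the lower-order terms depend on its size and conditioning. Nonsmooth utilities, curved constraints and noisy links are not covered.

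## APPENDIX I
## AUXILIARY LEMMAS

Put $\omega=(1+\beta)/\alpha>1$.

**Lemma 1.** Let $U$ and $\hat U$ be sums of utilities whose Hessians lie between $-\beta I$ and $-\alpha I$.

(a) The map $\sigma$ in (2) is a $(1+\beta)$-Lipschitz bijection, and its inverse is $\omega$-Lipschitz.

(b) If $x^*$ and $y$ maximize $U$ and $\hat U$ on the same closed convex set, then $\alpha\|y-x^*\|\le\|\nabla\hat U(x^*)-\nabla U(x^*)\|$.

*Proof:* (a) The equation $\sigma(x)=s$ is the optimality condition for maximizing $U(x)-\langle P_Vs,x\rangle$ subject to $P_{V^\perp}x=P_{V^\perp}s$. It therefore has a unique solution. The Lipschitz bound on $\sigma$ is immediate. For differences $\Delta x$, $\Delta p$, $\Delta s$ of two points, their gradients and their signals,

$$\alpha\|\Delta x\|^2\le-\langle\Delta p,\Delta x\rangle=-\langle P_V\Delta s,\Delta x\rangle-\langle\Delta p,P_{V^\perp}\Delta s\rangle\le(1+\beta)\|\Delta s\|\|\Delta x\|.$$

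(b) Strong concavity and the two optimality conditions give

$$\alpha\|y-x^*\|^2\le\langle\nabla\hat U(x^*)-\nabla\hat U(y),y-x^*\rangle\le\langle\nabla\hat U(x^*)-\nabla U(x^*),y-x^*\rangle .\qquad∎$$

Let $\Lambda=L\times L^\perp$, which has dimension $n$, and let $\ell_i(x,p)=(x^i,p^i)$. For a subspace $T\subseteq\Lambda$, define

$$\varphi(T)=\dim T-\tfrac12\sum_i\dim\ell_iT .$$

**Lemma 2.** The maximum of $\varphi$ is $n/2-h$. It is attained by

$$T_0=(L\cap V_+)\times(L^\perp\cap V_-^\perp),$$

and every maximizer is contained in $T_0$.

*Proof:* Let $T_x$ be the projection of $T$ to the first factor, and let $T_p=\{p:(0,p)\in T\}$. Then $\dim T=\dim T_x+\dim T_p$, and

$$\dim\ell_iT\ge\dim P_{E_i}T_x+\dim P_{E_i}T_p .$$

Define block subspaces by $V=\bigoplus_iP_{E_i}T_x$ and $V'^\perp=\bigoplus_iP_{E_i}T_p$. Since $T_x\subseteq L\cap V$ and $T_p\subseteq L^\perp\cap V'^\perp$, (3) gives

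$$\begin{aligned}\varphi(T)&\le\dim(L\cap V)-\tfrac12\dim V+\dim(L^\perp\cap V'^\perp)-\tfrac12\dim V'^\perp\\&=\tfrac12\big(n-h(V)-h(V')\big)\le\tfrac n2-h .\end{aligned}$$

For $T_0$, we have $\dim\ell_iT_0\le\dim(V_+\cap E_i)+\dim(V_-^\perp\cap E_i)$. So (3) also gives $\varphi(T_0)\ge n/2-h$.

If $T$ is a maximizer, then $h(V)=h$, and hence $T_x\subseteq V_+$. Exchanging the roles of the two factors shows that the second projection of $T$ lies in $V_-^\perp$. Thus $T\subseteq T_0$. ∎

From now on, $0<\varepsilon\le1$ and $\tau=\log(1/\varepsilon)$. Quantization is performed in fixed orthonormal bases. We repeatedly use the following fact: if the value of $X$ confines $Z$ to a ball of radius $O(\varepsilon)$, then $H([Z]\mid X)\le C$.

The next lemma is an entropy version of [20, Theorem 1]. We include its proof because Theorem 3 needs the intermediate inequality (8).

**Lemma 3.** Let $\ell_j$ be finitely many linear maps on a Euclidean space $\mathcal Z$. Suppose that $\rho,\theta_j\ge0$ satisfy

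$$\dim T\le\rho+\sum_j\theta_j\dim\ell_jT\qquad\text{for all subspaces }T\subseteq\mathcal Z. \tag{6}$$

Then every random vector $Z$ in a fixed ball of $\mathcal Z$ satisfies

$$H([Z])\le\rho\tau+\sum_j\theta_jH([\ell_jZ])+C, \tag{7}$$

where $C$ does not depend on $\varepsilon$ or on the law of $Z$.

Further, for any subspace $T$, let $\bar\ell_j=P_{(\ell_jT)^\perp}\ell_j$, $Y=P_{T^\perp}Z$ and $Y_j=\bar\ell_jY$. Then

$$H([Z])\le\rho\tau+\sum_j\theta_jH([\ell_jZ])-\Big(\sum_j\theta_jH([Y_j])-H([Y])\Big)+C. \tag{8}$$

*Proof:* We first derive (8), assuming that (7) holds for random vectors in $T$. Given $[Y]$, the vector $Z-P_TZ$ is determined up to $O(\varepsilon)$. Applying (7) to the conditional laws of $P_TZ$ therefore gives

$$H([Z])\le H([Y])+\rho\tau+\sum_j\theta_jH([\ell_jZ]\mid[Y])+C .$$

The vector $Y_j$ is a linear function of $Y$, and also a linear function of $\ell_jZ$. Hence

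$$H([\ell_jZ]\mid[Y])\le H([\ell_jZ]\mid[Y_j])+C\le H([\ell_jZ])-H([Y_j])+C,$$

and (8) follows.

We now prove (7) by induction on $\dim\mathcal Z$. Dimension zero is trivial. Only finitely many distinct inequalities occur in (6), so they define a polyhedron in the nonnegative orthant. Each of its points dominates a convex combination of its vertices. The right side of (7) is affine and nondecreasing in $(\rho,\theta)$, so it suffices to treat a vertex.

Suppose that (6) is an equality for some $T\ne0,\mathcal Z$. By induction, (7) holds on $T$, and so (8) holds. For $T'\subseteq T^\perp$,

$$\dim\ell_j(T\oplus T')=\dim\ell_jT+\dim\bar\ell_jT'. \tag{9}$$

Subtracting the equality for $T$ from (6) for $T\oplus T'$ shows that the maps $\bar\ell_j$ satisfy (6) on $T^\perp$ with $\rho=0$. By induction, the bracket in (8) is at least $-C$, which gives (7).

Otherwise, the only active constraints at the vertex are sign constraints and possibly (6) for $T=\mathcal Z$. At most one of $\rho,\theta_j$ is then nonzero. If it is $\rho$, then $\rho\ge\dim\mathcal Z$. If it is $\theta_j$, then (6) for $\ker\ell_j$ and for $\mathcal Z$ shows that $\ell_j$ is injective and $\theta_j\ge1$. In both cases (7) is immediate. ∎

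Since the constants do not depend on the law, (7) and (8) also hold for conditional entropies.

## APPENDIX II
## PROOF OF THEOREM 2

*Part (b).* Take $V$ with $h(V)=h$. The signal $s^*$ lies in a fixed bounded subset of the $h$-dimensional space $S$. Broadcast the index of a nearest point in an $(\varepsilon/\omega)$-net of this set, which takes $h\tau+C$ bits. Each agent inverts its own block of $\sigma$. By Lemma 1(a), the error is at most $\varepsilon$.

*Part (a).* Let the cube have side $a$ and lowest corner $c_0$, and put $J=\lceil a/\varepsilon\rceil$. Write

$$c=c_0+\frac aJ(m+u),$$

where $m$ is uniform on $\{0,\dots,J-1\}^n$ and $u$ is uniform on $[0,1)^n$. All their coordinates are independent, and $\log J=\tau+O(1)$. We will condition on $u$, because the decoders may depend on arbitrarily fine digits of $c$.

Let $Z=(x^*-\bar x,p^*)\in\Lambda$ and $Z_i=\ell_iZ$. Let $\mathcal E$ be the event $\|\hat x-x^*\|\le\varepsilon$, and suppose that it has probability $q>0$.

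Conditioning on $\mathcal E$ changes the law of $(m,u)$ by a relative entropy of $\log(1/q)$. The chain rule for relative entropy gives

$$H(m\mid u,\mathcal E)\ge n\log J+\log q .$$

Since $c=p^*-\nabla U^0(x^*)$ is a Lipschitz function of $Z$, the value $[Z]$ leaves only $O(1)$ possibilities for $m$. Therefore

$$H([Z]\mid u,\mathcal E)\ge n\tau+\log q-C. \tag{10}$$

The triple $(W,u^i,m^i)$ determines $\hat x^i$ and $\nabla U_i(\hat x^i)$. On $\mathcal E$, these are within $\varepsilon$ of $x^{i*}$ and within $\beta\varepsilon$ of $p^{i*}$, respectively. As $m^i$ takes $J^{d_i}$ values,

$$H([Z_i]\mid W,u^i,\mathcal E)\le d_i\tau+C. \tag{11}$$

By Lemma 2, condition (6) holds on $\Lambda$ with $\theta_i=\frac12$ and $\rho=n/2-h$. Apply (7) conditionally on $(W,u,\mathcal E)$. With (10) and (11), this gives

$$n\tau+\log q-B-C\le H([Z]\mid W,u,\mathcal E)\le\Big(\frac n2-h\Big)\tau+\frac n2\tau+C .$$

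Thus $\log q\le B-h\tau+C$. ∎

## APPENDIX III
## PROOF OF THEOREM 3

Keep the notation of Appendix II, now with $q=1$. Define $\bar\ell_i$, $Y$ and $Y_i$ as in Lemma 3, with $T=T_0$. Put $\eta=1/(2n)$.

Let $T'\ne0$ be a subspace of the orthogonal complement of $T_0$ in $\Lambda$. The values of $\varphi$ are multiples of $\frac12$, so Lemma 2 gives $\varphi(T_0\oplus T')\le\varphi(T_0)-\frac12$. By (9),

$$(1+\eta)\dim T'\le\dim T'+\tfrac12\le\tfrac12\sum_i\dim\bar\ell_iT' .$$

Hence (7) gives, for any conditioning variable $X$,

$$(1+\eta)H([Y]\mid X)\le\tfrac12\sum_iH([Y_i]\mid X)+C. \tag{12}$$

Combining (8) and (12) with $X=(W,u)$,

$$H([Z]\mid W,u)\le\Big(\frac n2-h\Big)\tau+\tfrac12\sum_iH([Z_i]\mid W,u)-\eta H([Y]\mid W,u)+C .$$

We have $H(W\mid u)\le B-I(W;u)$. By (10), the left side is therefore at least $n\tau-B+I(W;u)-C$. Also, $Y_i$ is a linear function of $Z_i$, so (11) gives

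$$\begin{aligned}H([Z_i]\mid W,u)&=H([Z_i]\mid W,u^i)-I([Z_i];u\mid W,u^i)\\&\le d_i\tau-I([Y_i];u\mid W,u^i)+C .\end{aligned}$$

Together, these bounds yield

$$I(W;u)+\tfrac12\sum_iI([Y_i];u\mid W,u^i)+\eta H([Y]\mid W,u)\le B-h\tau+C. \tag{13}$$

It remains to remove the conditioning on $u$. The chain rule gives

$$H([Y_i]\mid W)=I([Y_i];u^i\mid W)+I([Y_i];u\mid W,u^i)+H([Y_i]\mid W,u).$$

The last term is at most $H([Y]\mid W,u)+C$. Because the $u^i$ are independent, the first terms satisfy

$$\begin{aligned}\sum_iI([Y_i];u^i\mid W)&\le\sum_iI([Y],W;u^i)+C\\&\le I([Y],W;u)+C\le I(W;u)+H([Y]\mid W)+C .\end{aligned}$$

On the other hand, (12) gives $2H([Y]\mid W)\le\sum_iH([Y_i]\mid W)+C$. Substituting and cancelling one copy of $H([Y]\mid W)$,

$$H([Y]\mid W)\le I(W;u)+\sum_iI([Y_i];u\mid W,u^i)+M\,H([Y]\mid W,u)+C .$$

By (13), the right side is at most $2nM(B-h\tau)+C$.

Finally, the map $(x,p)\mapsto(P_{V_-}p,P_{V_+^\perp}x)$ vanishes on $T_0$. So $\xi^*$ is an affine function of $Y$, and the theorem follows. ∎

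## APPENDIX IV
## PROOF OF THEOREM 1

### A. Converse

Let $B_j(k)=\sum_{t<k}\log|\mathcal A_{j,t}|$, and put $w_0=h$ and $w_i=\kappa_i$. We claim that, whenever $w_j>0$,

$$\Pr\{\|e_k\|\le\varepsilon\}\le C\,2^{B_j(k)}\varepsilon^{w_j}. \tag{14}$$

For $j=0$ this is Theorem 2(a), with $W$ the sequence of broadcasts.

For $j=i\ge1$, fix the tilts of the other agents. The symbols sent by agent $i$ then determine all the broadcasts, and hence the decisions of the other agents.

Consider two values of $c^i$ that produce the same symbols and both give error at most $\varepsilon$. Their solutions differ by some $\Delta x\in L$ and $\Delta p\in L^\perp$, whose blocks other than $i$ are $O(\varepsilon)$. Deleting block $i$ is a linear map with kernel $L\cap E_i$ on $L$, and with kernel $L^\perp\cap E_i$ on $L^\perp$. So $\Delta x$ and $\Delta p$ lie within $O(\varepsilon)$ of these kernels.

For each symbol sequence, the successful pairs $(x^{i*},p^{i*})$ thus lie within $O(\varepsilon)$ of a bounded piece of an affine space of dimension $d_i-\kappa_i$. They are covered by $O(\varepsilon^{\kappa_i-d_i})$ balls of radius $\varepsilon$. Since $c^i$ is a Lipschitz function of this pair, the successful values of $c^i$ have measure $O(\varepsilon^{\kappa_i})$. Summing over the symbol sequences and averaging over the other tilts proves (14).

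Now let $\gamma'>\gamma$, and choose $j$ with $R_j<\gamma'w_j$. By (14), $\Pr\{\|e_k\|\le2^{-\gamma'k}\}$ decays exponentially. Hence $\mathsf E\|e_k\|^2\ge\frac12\,2^{-2\gamma'k}$ for large $k$. By the Borel–Cantelli lemma, almost surely $\|e_k\|>2^{-\gamma'k}$ for all large $k$. Letting $\gamma'\downarrow\gamma$ proves part (a).

### B. Reduction to $\kappa_i=d_i$

Decompose $E_i=D_i\oplus D_i'\oplus E_i'$ orthogonally, where $D_i=L\cap E_i$ and $D_i'=L^\perp\cap E_i$. Then $\dim E_i'=\kappa_i$. Write $D,D',E'$ for the sums over $i$. We have $L=D\oplus L'$ with $L'=L\cap E'$. The components in $D$ are unconstrained, and those in $D'$ are fixed by the constraints.

Agent $i$ replaces its utility by

$$\tilde U_i(y)=\max_{v\in D_i}U_i\big(y+v+P_{D_i'}\bar x^i\big),\qquad y\in E_i' .$$

By the implicit function theorem, the maximizer is a $C^1$ and uniformly Lipschitz function of $y$. The Hessian of $\tilde U_i$ is a Schur complement of the Hessian of $U_i$ restricted to $E_i'\oplus D_i$. Hence $\tilde U_i$ belongs to a class $\mathcal U$ with the same $\alpha,\beta$ and possibly larger $K,G$. Agent $i$ recovers $x^i$ from $y$ with a bounded loss in accuracy.

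By (3), replacing $V$ by $V\cap D'^\perp$ does not increase $h(V)$, and neither does replacing it by $V+D$. So some minimizer has the form $D\oplus V'$ with $V'\subseteq E'$. By (3) again, $V'$ has signal dimension $h$ in the reduced problem. Agents with $\kappa_i=0$ drop out. We may therefore assume $d_i=\kappa_i\ge1$.

### C. Analysis of the Scheme

The case $\gamma=0$ is trivial, so let $\gamma>0$. We show that the following bounds hold at the start of every epoch $t\ge t_0$, where $t_0$ is a large constant:

$$\|z_{t-1}-x^*\|\le5\omega\delta_{t-1},\qquad\|z_t-x^*\|\le5\omega\delta_t,\qquad\|s_t-s^*\|\le5\omega\delta_t, \tag{15}$$

$$\|\hat g_t^i-\nabla U_i(z_{t-1}^i)\|\le\delta_{t+1}/\sqrt M,\qquad\|\Gamma_t^i+\nabla^2U_i(z_{t-1}^i)\|\le2^{-5t}. \tag{16}$$

*Initialization.* Restrict the gradients of the utilities in $\mathcal U$ to a ball containing all solutions. By the Arzelà–Ascoli theorem, for each $\zeta>0$ they have a finite $\zeta$-net in the uniform norm, consisting of members of the class. Each agent sends the index of a nearest member. By Lemma 1, the system then knows $x^*$ and $s^*$ within $O(\zeta)$.

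For small $\zeta$, the system can broadcast points $z_{t_0-1}=z_{t_0}$ and $s_{t_0}\in S$ from fixed finite sets so that (15) holds. The agents reply with values from fixed finite sets that satisfy (16). This takes a bounded number of slots, during which the agents output zero.

*Accuracy of the model.* By (15), both $x^*$ and $z_t$ lie within $r=10\omega\delta_{t-1}$ of $z_{t-1}$. Note that $\delta_{t-1}=2^{4t}\delta_{t+1}$. For $t_0$ large, Taylor's theorem and (16) give

$$\|g_t(x)-\nabla U(x)\|\le\delta_{t+1}+2^{-5t}r+\tfrac12Kr^2\le2\delta_{t+1},\qquad x\in\{x^*,z_t\}. \tag{17}$$

*Broadcast.* Lemma 1(b) and (17) give $\|y_t-x^*\|\le2\delta_{t+1}/\alpha$. Hence

$$\|\sigma_t(y_t)-s^*\|\le(1+\beta)\|y_t-x^*\|+\|\sigma_t(x^*)-s^*\|\le(2\omega+2)\delta_{t+1}.$$

After rounding, $\|s_{t+1}-s^*\|\le5\omega\delta_{t+1}$. Lemma 1(a) gives $\|z_{t+1}-y_t\|\le\omega\delta_{t+1}$, so $\|z_{t+1}-x^*\|\le3\omega\delta_{t+1}$. This proves (15) for $t+1$.

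The point $\sigma_t(y_t)$ lies in the $h$-dimensional ball of radius $10\omega\delta_t$ about $s_t$ in $S$. Since $\delta_t/\delta_{t+1}=2^{2t+1}$, rounding it takes at most $h(2t+C_0)$ bits, for an integer constant $C_0$.

*Uplink.* By (17), $\nabla U_i(z_t^i)$ is within $2\delta_{t+1}$ of the shared value $g_t^i(z_t^i)$. Rounding it takes $d_i(2t+O(1))$ bits.

For $t_0$ large, the matrix $-\nabla^2U_i(z_t^i)$ is within $2^{-5t}+Kr\le2^{1-5t}$ of $\Gamma_t^i$. The symmetric matrices in this ball with spectrum in $[\alpha,\beta]$ have a $2^{-5(t+1)}$-net of bounded size. After enlarging $C_0$, agent $i$ thus sends at most $\kappa_i(2t+C_0)$ bits, and (16) holds for $t+1$.

*Timing.* Give epoch $t$ a length of $\lceil(2t+C_0+1)/\gamma\rceil$ slots. In any $l$ consecutive slots, link $j$ carries more than $lR_j-1$ bits. Since $R_j\ge\gamma w_j$, every message fits in its epoch.

Epoch $t$ ends by time $t^2/\gamma+O(t)$. If slot $k$ belongs to epoch $t$, then $t^2\ge\gamma k-O(\sqrt k)$. By (15),

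$$\|e_k\|\le5\omega\,2^{-t^2}\le2^{-\gamma k+C\sqrt k},$$

which proves part (b). When no reduction is needed, we also have $\|g_t(y_t)-A^\top\lambda^*\|=O(\delta_{t+1})$, so the system learns the multipliers at the same speed.

Finally, for a fixed total rate, (4) is maximized by taking $R_j$ proportional to $w_j$. This gives (5). ∎

## APPENDIX V
## PROOF OF THEOREM 4

Let $x_F$ maximize $U$ on the affine hull of the face $F$. Since $x^*$ is in the relative interior of $F^*$, we have $x_{F^*}=x^*$.

*Converse.* Regard the given scheme as a scheme for computing $x_F$. By Theorem 1(a),

$$\liminf_k\frac1k\log\|x_k-x_F\|\ge-\gamma(F)$$

for almost every $c$. This is trivially true if $\gamma(F)=\infty$. There are finitely many faces, so for almost every $c$ it holds for all of them, and in particular for $F^*$.

*Achievability.* List the faces in order of nondecreasing dimension. If $x_F=x^*$, then $x^*\in\mathcal P\cap\operatorname{aff}F=F$, so $F\supseteq F^*$. Thus $F^*$ is the first face in the list with $x_F=x^*$.

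Reserve the slots whose index is a perfect square, with one bit on each link. This does not change the rates. In the other slots, run the scheme of Theorem 1(b) for the affine hull of the current face, starting from the first face. If its hybrid rank is zero, the agents compute $x_F$ locally.

In the reserved slots, each agent sends the indices of its gradient in finite $(1/l)$-nets, for $l=1,2,\dots$. The nets are chosen as in Appendix IV-C, on a ball containing every possible $x_F$. By Lemma 1(b), after round $l$ the system knows $x^*$ and every $x_F$ within $C/l$.

Whenever its estimates of $x^*$ and of the current $x_F$ differ by more than $2C/l$, the system announces this with its reserved bit. All parties then restart with the next face. Every face before $F^*$ is eventually abandoned, and $F^*$ never is.

After the last restart, only $O(\sqrt k)$ of the first $k$ slots are reserved. The timing argument of Appendix IV-C does not depend on the starting slot. Hence $\limsup_k\frac1k\log\|e_k\|\le-\gamma(F^*)$. ∎
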